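\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\bi}{\pmb i}
\newcommand{\bj}{\pmb j}
\newcommand{\bk}{\pmb k}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large\bf A square root law for non-parametric ANOVA regression\\ with many correlated covariates.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}---
We study the estimation, from $n$ noisy samples, of a bounded H\"older function of $d$ variables whose ANOVA terms have order at most $m$. No sparsity is assumed. The covariates have Beta marginals and a Gaussian copula. Their correlation matrix is unknown, and it is arbitrary apart from a lower bound $\lambda>0$ on its smallest eigenvalue. We first show that least squares on Jacobi polynomials, with an $\ell_1$ constraint, has $L^2$-risk $O((\log d/n)^{c\lambda})$. Hence consistent estimation is possible exactly when $\log d=o(n)$. We then show that, as soon as interactions are present, $\lambda$ must appear in the exponent of the rate. For pairwise interactions we prove that the minimax exponent is of exact order $\sqrt\lambda$. The proofs use Grothendieck's theorem on Wiener chaoses, together with a dimension-free bound on the number of large eigenvalues of a Markov kernel.

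\section{Introduction}

In this work, we ask to what extent an ANOVA model removes the curse of dimensionality when the covariates are numerous and strongly correlated. We consider the non-parametric (NP) regression problem
\[
Y_i=f(\pmb X_i)+\varepsilon_i,\qquad i=1,\dots,n.
\]
The $\pmb X_i$ are independent copies of a random vector $\pmb X=(X_1,\dots,X_d)$ in $I^d=[-1,1]^d$, and the $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the $\pmb X_i$. Fix $m\ge1$ and $0<s\le1$. We let $\mathcal F_{m,d}$ be the set of sums $f$ of functions of at most $m$ variables such that
\[
|f|\le1\ \text{ on } I^d,\qquad |f(x)-f(x')|\le|x_j-x_j'|^s\ \text{ whenever $x,x'$ differ only in the coordinate $j$}.
\]

For fixed $d$, the classical rate in such a model is $n^{-2s/(2s+m)}$, see Stone \cite{Stone} and Huang \cite{Huang}. The distribution of the covariates plays no role in this exponent. Our starting point is the work of Jebalia and Karoui \cite{JK}. For independent Beta covariates, they proved stability and risk bounds for least squares on the space $\mathcal P_{N,m,d}$ spanned by the products of Jacobi polynomials in at most $m$ variables and of total degree at most $N$. Their sample size has to exceed $\dim\mathcal P_{N,m,d}$, which grows like $d^m$. Bhattacharya, Fan and Mukherjee \cite{BFM} let $d$ grow with $n$. They assume a joint density bounded uniformly in $d$, and they impose sparsity when $d\gtrsim n$. For additive models with dependent covariates, we refer to \cite{FGL}.

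Both \cite{JK} and \cite{BFM} assume that $f$ is bounded, and this assumption is known to be a strong one in high dimension. Raskutti, Wainwright and Yu \cite{RWY} showed that it improves the rates for sparse additive models. Eskenazis and Ivanisvili \cite{EI} showed that a bounded polynomial of fixed degree on the Boolean cube can be learned from $O(\log d)$ uniform samples, see also \cite{EIS}, and \cite{DGMMM,SV} for finite alphabets. These last results are the closest to ours. They rest on Parseval's identity for a product measure. Low-degree learning has also been developed for weakly dependent graphical models \cite{CGMV}. Weak dependence, however, excludes covariates that share even one strong common factor.

We work with a standard model of dependence, called the Nataf model in uncertainty quantification and the nonparanormal model in statistics \cite{LLW}. Fix $\alpha\ge-\frac12$. Let $Q$ be the increasing map that sends $N(0,1)$ to the $\mathrm{Beta}(\alpha+1,\alpha+1)$ law on $I$. We assume that
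\begin{equation}\label{design}
X_j=Q(Z_j),\qquad Z\sim N(0,\Sigma),\qquad \Sigma_{jj}=1,\qquad \Sigma\succeq\lambda\,\Id ,
\end{equation}
for some $0<\lambda\le1$. Nothing else is required of $\Sigma$. It may be dense, and its largest eigenvalue may be of order $d$. The design of \cite{JK} is the case $\lambda=1$. With $\|\cdot\|_2$ the $L^2$-norm for the law of $\pmb X$, we set
\[
\mathcal R_m(n,d,\lambda)=\inf_{\widehat f}\ \sup_{\Sigma}\ \sup_{f\in\mathcal F_{m,d}}\E\|\widehat f-f\|_2^2 .
\]
The minimax exponent $\theta_m(\lambda)$ is the supremum of the $\theta\ge0$ for which $\mathcal R_m(n,d,\lambda)=O\big((\log(2d)/n)^\theta\big)$ uniformly in $n$ and $d$. It is not clear a priori that $\theta_m(\lambda)>0$. Our main result, contained in Theorems \ref{th:jacobi}, \ref{th:pair} and \ref{th:lower}, is that
\begin{equation}\label{main}
c\sqrt\lambda\le\theta_2(\lambda)\le C\sqrt\lambda,\qquad\qquad c\lambda\le\theta_m(\lambda)\le C\sqrt\lambda\quad(m\ge3),
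\end{equation}
with positive constants independent of $\lambda$. By contrast, $\theta_1(\lambda)\ge c$ for all $\lambda$.

Thus $O(\log d)$ samples give any fixed accuracy under every design \eqref{design}, without sparsity. The price of correlation is paid in the exponent. With pairwise interactions, a small error $\delta$ is reached from $\delta^{-C/\sqrt\lambda}\log(2d)$ samples, and for large $d$ no estimator reaches it from $\delta^{-c/\sqrt\lambda}$ samples. This remains so if $\Sigma$ is known and $f$ has any fixed number of bounded derivatives. To our knowledge, both the upper bounds and this effect are new. We do not determine the order of $\theta_m(\lambda)$ for $m\ge3$, and we do not optimize the constants. The exponent $c\lambda$ is attained by a convex program, whereas we know no fast way to compute the estimator that attains $c\sqrt\lambda$.

The plan of the paper is the following. Section 2 collects the tools. In Section 3, we split $f$ into a rough part, which involves few variables, and a band-limited part. Section 4 bounds the risk of the Jacobi estimator. In Section 5, we prove the spectral estimate behind the square root law, and in Section 6 we apply it to pairwise interactions. Section 7 contains the lower bound and two examples on the role of the hypotheses.

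\section{Mathematical preliminaries and estimates for multilinear forms}

The letters $c,C$ denote positive constants that depend only on $m,s,\alpha,\sigma$ and may change from line to line. We write $[d]=\{1,\dots,d\}$. The words ``within $\delta$'' refer to the $L^2$-norm. We realize $Z_j=\langle a_j,G\rangle$, where the $a_j$ are unit vectors and $G$ has the standard Gaussian law $\gamma$. For a real array $T=(T_{\bi})_{\bi\in[d]^q}$, we put
\[
\|T\|=\max_{y^1,\dots,y^q\in I^d}\Big|\sum_{\bi}T_{\bi}\,y^1_{i_1}\cdots y^q_{i_q}\Big| .
\]

\subsection{Mathematical preliminaries}

We shall use four classical results.\medskip

\noindent{\bf Grothendieck's theorem} (with Pietsch factorization, see \cite{DJT}){\bf :} If $b_1,\dots,b_d$ lie in the unit ball of a real Hilbert space, there is a probability measure $\nu$ on $I^d$ such that
\begin{equation}\label{G1}
\Big|\sum_ix_ib_i\Big|\le2\int|\langle x,y\rangle|\,d\nu(y),\qquad x\in\R^d .
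\end{equation}
Also, for every real $d\times d$ matrix $T$ there is a probability vector $D$ such that
\begin{equation}\label{G2}
T_{ij}=\sqrt{D_iD_j}\,U_{ij},\qquad\|U\|_{op}\le4\|T\| .
\end{equation}

\noindent{\bf Wiener chaos expansion} (see \cite{Janson}){\bf :} Let $W$ be the linear map on tensors given by $W(b_1\otimes\dots\otimes b_k)=\E_{G'}\prod_t\langle b_t,G+\ii G'\rangle$, where $G'$ is an independent copy of $G$. Then $\|W(\tau)\|_2\le\sqrt{k!}\,|\tau|$ for a tensor of order $k$. If $u$ is smooth on $\R^q$ with bounded derivatives and $Z_{\bi}=(Z_{i_1},\dots,Z_{i_q})$, then
\begin{equation}\label{chaos}
u(Z_{\bi})=\sum_{\bj\in\mathbb N_0^q}\frac{\E\,\partial^{\bj}u(Z_{\bi})}{\bj!}\,W\big(a_{i_1}^{\otimes j_1}\otimes\dots\otimes a_{i_q}^{\otimes j_q}\big).
\end{equation}
If $F$ has chaos components $F_k$, Nelson's inequality gives $\|F\|_4^2\le\sum_k3^k\|F_k\|_2^2$. We also record that, by the Cauchy--Schwarz inequality,
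\begin{equation}\label{series}
\sum_{\bj\in\mathbb N_0^q}\frac{\sqrt{|\bj|!}}{\bj!}(2L)^{|\bj|}=\sum_{k\ge0}\frac{(2qL)^k}{\sqrt{k!}}\le\sqrt2\,e^{4q^2L^2}.
\end{equation}

\noindent{\bf McCann's interpolation inequality} \cite{McCann}{\bf :} Let $(x,y)$ be the optimal quadratic coupling of two probability densities $\rho_0,\rho_1$ with finite second moments. For $0\le t\le1$, the point $x_t=(1-t)x+ty$ has a density $\rho_t$ with $\rho_t(x_t)\le\rho_0(x)^{1-t}\rho_1(y)^t$ almost surely. Since $\gamma$ is log-concave, it follows that for the conditioned measures $\gamma(\cdot|A)$ and $\gamma(\cdot|B)$,
\begin{equation}\label{mccann}
\mathrm{law}(x_t)\le\gamma(A)^{-(1-t)}\gamma(B)^{-t}\,\gamma .
\end{equation}

\noindent{\bf Maurey's lemma:} An average of vectors of norm at most $B$ in a Hilbert space is at distance at most $B/\sqrt k$ from the mean of $k$ of them, with repetitions allowed.\medskip

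The next lemma is standard. For a class $\mathcal G$, let $\Delta_n(\mathcal G)=\sup_{x_1,\dots,x_n}\E\sup_{g\in\mathcal G}\frac1n\sum_i\zeta_ig(x_i)$, with i.i.d.\ $\zeta_i\sim N(0,1)$.

\begin{lemma}\label{lm:ls}
Let the functions of $\mathcal G$ be bounded by $B\ge1$. If $\widehat f\in\mathcal G$ minimizes $\frac1n\sum_i(Y_i-g(\pmb X_i))^2$ over $\mathcal G$ up to $1/n$, then
\[
\E\|\widehat f-f\|_2^2\le\inf_{g\in\mathcal G}\|g-f\|_2^2+CB\Delta_n(\mathcal G)+1/n .
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_n$ be the empirical norm. For fixed $g\in\mathcal G$,
\[
\|\widehat f-f\|_n^2\le\|g-f\|_n^2+\tfrac2n\textstyle\sum_i\varepsilon_i(\widehat f-g)(\pmb X_i)+\frac1n .
\]
The middle term has mean at most $2\sigma\Delta_n(\mathcal G)$. By symmetrization and contraction \cite{LT}, we also have $\E\sup_g(\|g-f\|_2^2-\|g-f\|_n^2)\le CB\Delta_n(\mathcal G)$.
\end{proof}

\subsection{Estimates for multilinear forms and polynomials}

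For orthonormal vectors, part (a) of the next lemma is the mixed norm inequality of Littlewood and Bohnenblust--Hille. As in other multilinear versions of Grothendieck's theorem \cite{Blei}, the point is that orthogonality is not needed.

\begin{lemma}\label{lm:GL}
Let $T$ have order $1\le q\le m$ and $\|T\|\le1$. For $t\in[q]$, let $(b^t_i)_{i\in[d]}$ lie in the unit ball of a Hilbert space. Put $b_{\bi}=b^1_{i_1}\otimes\dots\otimes b^q_{i_q}$ and
\[
\tau=\sum_{\bi}T_{\bi}b_{\bi},\qquad\tau^t_i=\sum_{\bi:\,i_t=i}T_{\bi}\bigotimes_{t'\ne t}b^{t'}_{i_{t'}} .
\]
{\rm(a)} For each $t$, we have $|\tau|\le\sum_i|\tau^t_i|\le2^{q-1}$.

\noindent{\rm(b)} For $0<\delta\le1$, there are numbers $c_{\bi}$ with $|\tau-\sum c_{\bi}b_{\bi}|\le C\delta$ and $\sum|c_{\bi}|\le C\delta^{-2q}$.
\end{lemma}

\begin{proof}
(a) Take $t=1$. By Minkowski's integral inequality, \eqref{G1} extends to Hilbert space valued $x_i$, in the form $|\sum b_i\otimes x_i|\le2\int|\sum y_ix_i|\,d\nu(y)$. Applying this in the factors $2,\dots,q$ gives
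\[
|\tau^1_i|\le2^{q-1}\int\Big|\sum_{\bi:\,i_1=i}T_{\bi}\,y^2_{i_2}\cdots y^q_{i_q}\Big|\,d\nu_2(y^2)\cdots d\nu_q(y^q).
\]
The sum of the integrands over $i$ is at most $\|T\|$.

(b) Put $w^t_i=|\tau^t_i|$. Let $B_t$ be the matrix with columns $\sqrt{w^t_i}\,b^t_i$, and let $\Gamma_t=B_tB_t^*$ and $R_t=\Gamma_t(\Gamma_t+\delta^2)^{-1}$. Seen as a matrix whose rows correspond to the factor $t$, the tensor $\tau$ is the product of $B_t$ and a matrix of squared Hilbert--Schmidt norm $\sum_iw^t_i\le C$. Since $\|(1-R_t)B_t\|_{op}\le\delta$ and the $R_t$ are contractions, we get $|\tau-(\bigotimes_tR_t)\tau|\le C\delta$. Finally,
\[
\Big(\bigotimes_tR_t\Big)\tau=\sum_{\bi}w^1_{i_1}\cdots w^q_{i_q}\langle b_{\bi},\tau'\rangle\,b_{\bi},\qquad\tau'=\Big(\bigotimes_t(\Gamma_t+\delta^2)^{-1}\Big)\tau ,
\]
and $|\tau'|\le C\delta^{-2q}$.
\end{proof}

For $z\ge1$, the derivative $Q'(z)$ is comparable to $z\,\mathbb P(Z_1>z)^{1/(\alpha+1)}$. Since $Q$ is odd, we have $ce^{-Cz^2}\le Q'(z)\le C$ on $\R$. This allows us to return from $Z$ to $\pmb X$.

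\begin{lemma}\label{lm:poly}
Let $P\ge1$, and let $\Theta$ be a locally Lipschitz function of at most $m$ variables with $|\Theta|+|\nabla\Theta|\le e^{P+\sqrt P|z|_\infty}$. There is a polynomial $g$ in the corresponding variables, with degree and uniform norm on the cube at most $e^{CP}$, such that $g(\pmb X)$ is within $e^{-P}$ of $\Theta(Z)$.
\end{lemma}

\begin{proof}
Clip each variable to $[-w,w]$. By H\"older's inequality, this changes $\Theta(Z)$ by at most $Ce^{3P-w^2/8}$ in $L^2$, which is less than $e^{-P}/2$ for $w=C\sqrt P$. As a function of $x_j=Q(z_j)$, the clipped function has uniform norm and Lipschitz constant at most $e^{CP}$. Apply Jackson's theorem.
\end{proof}

\section{An ANOVA type decomposition for correlated covariates}

We first express the boundedness of $f$ as a bound on multilinear forms.

\begin{definition}
A functional array of order $q$ is a family $\T=(\T_{\bi})_{\bi\in[d]^q}$ of bounded continuous functions on $\R^q$, with $\T_{\bi}=0$ if $\bi$ has a repeated entry. We put
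\[
\T[z]=\sum_{\bi}\T_{\bi}(z_{\bi}),\qquad\|\T\|=\sup_{z^1,\dots,z^q\in\R^d}\big\|\big(\T_{\bi}(z^1_{i_1},\dots,z^q_{i_q})\big)_{\bi}\big\| .
\]
Freezing the $t$-th index and the $t$-th argument gives an array of order $q-1$, called a slice. We denote by $\|\T\|_{(t)}$ the supremum of the norms of these slices.
\end{definition}

For a linear operator $A$ on $C_b(\R)$, let $A_t\T$ be the result of applying $A$ to the $t$-th argument of every entry. This multiplies $\|\T\|$ and each $\|\T\|_{(t')}$ by at most $\|A\|$. Indeed, once the points and weights of the other arguments are fixed, the supremum over the $t$-th one has the form $\sum_i\|u_i\|_\infty$ or $\max_i\|u_i\|_\infty$.

\begin{lemma}\label{lm:polar}
For $f\in\mathcal F_{m,d}$, we have $f(\pmb X)=\sum_{q=0}^m\T^q[Z]$, where $\T^q$ has order $q$ and $\|\T^q\|\le C$. Two slices of $\T^q$ at the same index and at the arguments $z,z'$ differ in norm by at most $C|Q(z)-Q(z')|^s$.
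\end{lemma}

\begin{proof}
Write the anchored decomposition $f=\sum_{|u|\le m}f_u$, in which $f_u$ depends on $x_u$ and vanishes when one of these coordinates is $0$. Let $f^q=\sum_{|u|=q}f_u$. Keep each coordinate of $x$ independently with probability $t$, and set the others to $0$. The mean of $f$ is then $\sum_qt^qf^q(x)$. This polynomial is bounded by $\|f\|_\infty$ on $[0,1]$, so that $\|f^q\|_\infty\le C\|f\|_\infty$.

Let $q!\,\T^q_{\bi}(z_1,\dots,z_q)$ be the value of $f_{\{i_1,\dots,i_q\}}$ at $x_{i_t}=Q(z_t)$. Fix $z^t\in\R^d$, $y^t\in\{0,1\}^d$ and a map $\chi:[d]\to[q]$. For $B\subset[q]$, put $x^B_i=y_i^{\chi(i)}Q(z_i^{\chi(i)})$ if $\chi(i)\in B$, and $x^B_i=0$ otherwise. Then
\[
\sum_B(-1)^{q-|B|}f^q(x^B)=q!\sum_{\bi:\ \chi(i_t)=t\ \forall t}\T^q_{\bi}(z^1_{i_1},\dots,z^q_{i_q})\,y^1_{i_1}\cdots y^q_{i_q}.
\]
Averaging over $\chi$ gives $q!\,q^{-q}$ times the unrestricted sum. By multilinearity, $\|\T^q\|\le C\|f\|_\infty$. The last claim follows from this bound, applied to $f|_{x_i=Q(z)}-f|_{x_i=Q(z')}$.
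\end{proof}

Let $H$ be the convolution with $N(0,\lambda)$. The lower bound on $\Sigma$ enters through the following lemma.

\begin{lemma}\label{lm:orth}
Let $\T$ have order $q\le m$, let $1\le r\le q$, and suppose that $\|H_t\T\|\le\eta$ for $t\le r$. For $\bi\in[d]^r$, let $S_{\bi}$ be the sum of the terms of $\T[Z]$ whose first $r$ indices are $\bi$. Then
\[
\|\T[Z]\|_2\le C\Big(\sum_{\bi}\|S_{\bi}\|_2^2\Big)^{1/2}+C\eta .
\]
\end{lemma}

\begin{proof}
Write $Z=Z'+\sqrt\lambda\,\zeta$, with $\zeta$ standard Gaussian and independent of $Z'$. Let $E_j$ be the integration in $\zeta_j$, and let $S'_{\bi}=\prod_{t\le r}(1-E_{i_t})S_{\bi}$. For $\emptyset\ne B\subset[r]$, the sum $\sum_{\bi}\prod_{t\in B}E_{i_t}S_{\bi}$ is a value of the array $\prod_{t\in B}H_t\T$, with $Z'$ in the arguments from $B$ and $Z$ in the others. Hence $|\T[Z]-\sum S'_{\bi}|\le2^r\eta$.

Given $Z'$, the orthogonal ANOVA components of $S'_{\bi}$ with respect to $\zeta$ are indexed by sets of size at most $m$ that contain $i_1,\dots,i_r$. Each set occurs for at most $m^r$ tuples $\bi$. Therefore $\|\sum S'_{\bi}\|_2^2\le m^r\sum\|S'_{\bi}\|_2^2\le m^r\sum\|S_{\bi}\|_2^2$.
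\end{proof}

Fix a real even Schwartz function $v$ whose Fourier transform $\hat v$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $L\ge\lambda^{-1/2}$, let $V$ be the Fourier multiplier $\hat v(2\xi/L)$. Then $\|V\|\le C$ and
\begin{equation}\label{HV}
\|H(1-V)\|\le Ce^{-\lambda L^2/16}.
\end{equation}
To see this, rescale to $\lambda=1$ and bound the $L^1$-norm of the kernel by the $L^2$-norms of the multiplier and of its derivative.

We call $\T$ \emph{band-limited} if $\T=V_1\cdots V_q\T'$ with $\|\T'\|\le C$. Bernstein's inequality in $L^1$, applied to the kernel of $V$, gives $\|\partial^{\bj}\T\|\le CL^{|\bj|}$. So, by \eqref{chaos},
\begin{equation}\label{wick}
\T[Z]=\sum_{\bj}\frac1{\bj!}\,W\Big(\sum_{\bi}T^{\bj}_{\bi}\,a_{i_1}^{\otimes j_1}\otimes\dots\otimes a_{i_q}^{\otimes j_q}\Big),\qquad\|T^{\bj}\|\le CL^{|\bj|}.
\end{equation}
We shall also use that, for $u$ in the range of $V$,
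\begin{equation}\label{sampling}
u(z)=\sum_{k\in\mathbb Z}u(k/L)\,v(Lz-k),\qquad\|v(LZ_j-k)\|_4\le\frac{CL^2}{1+k^2}.
\end{equation}
The identity follows from Poisson's formula. The bound follows from $1+k^2\le2(1+(Lz-k)^2)(1+L^2z^2)$.

\begin{proposition}\label{pr:reduce}
Let $f\in\mathcal F_{m,d}$, $0<\delta\le\frac12$ and $L^2=C_0\lambda^{-1}\log(1/\delta)$, with $C_0$ a large constant. Then $f(\pmb X)$ is within $\delta$ of a sum of at most $\delta^{-C/\lambda}$ terms
\begin{equation}\label{term}
\phi(Z_{i_1},\dots,Z_{i_r})\,\T[Z],
\end{equation}
where $r\ge0$, $|\phi|\le C$, $|\nabla\phi|\le\delta^{-C}$, and $\T$ is band-limited of order at most $m-r$. If $m\le2$, then $(L/\delta)^C$ terms suffice.
\end{proposition}

\begin{proof}
Let $h_1,\dots,h_R$ be the piecewise linear partition of unity on $I$ with nodes $x_e=-1+(2e-1)/R$. Put $z_e=Q^{-1}(x_e)$ and $\Pi u=\sum_eu(z_e)\,h_e\circ Q$. By Lemma \ref{lm:polar}, $\|(1-\Pi)_t\T^q\|_{(t)}\le CR^{-s}$. We expand $\T^q$ by inserting, in each argument,
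\[
1=V+(1-V)\Pi+(1-V)(1-\Pi).
\]

Consider first a product in which the third operator occurs, say in the first argument. We apply Lemma \ref{lm:orth} with $r=1$. Pointwise, $\sum_iS_i^2\le\max_i|S_i|\sum_i|S_i|\le CR^{-s}$. By \eqref{HV}, this product has $L^2$-norm at most $CR^{-s/2}+Ce^{-\lambda L^2/16}$.

Up to a permutation, every other product has $(1-V)\Pi$ in the first $r$ arguments and $V$ in the rest. If $r=0$, it has the form \eqref{term}. If $r\ge1$, it is a sum of $R^r$ expressions
\begin{equation}\label{rough}
\sum_{\bi\in[d]^r}\phi_{e_1}(Z_{i_1})\cdots\phi_{e_r}(Z_{i_r})\,\T^{(\bi)}[Z],\qquad\phi_e=(1-V)(h_e\circ Q).
\end{equation}
Here $\T^{(\bi)}$ is the band-limited array obtained from $V_{r+1}\cdots V_q\T^q$ by freezing the indices $\bi$ and the arguments $z_{e_1},\dots,z_{e_r}$. We have $|\phi_e|\le C$, $|\phi_e'|\le CR$ and $|H\phi_e|\le Ce^{-\lambda L^2/16}$. For $t\le r$, we claim that
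\[
\sum_iw^t_i\le\Lambda:=Ce^{4m^2L^2},\qquad\text{where }\ w^t_i=\Big(\sum_{\bi:\,i_t=i}\|\T^{(\bi)}[Z]\|_2^2\Big)^{1/2}.
\]
Indeed, expand each $\T^{(\bi)}[Z]$ by \eqref{wick}. For fixed $\bj$, the coefficients form an array in all $q$ indices, of norm at most $CL^{|\bj|}$. Apply Lemma \ref{lm:GL}(a) to it, with orthonormal vectors in the first $r$ factors, and sum over $\bj$ by \eqref{series}.

If $m\le2$, we can take $\Lambda=CL^2$ instead. When $r=q$, this is Lemma \ref{lm:GL}(a) with orthonormal vectors. When $r=1$ and $q=2$, expand the second argument by \eqref{sampling}, and apply Lemma \ref{lm:GL}(a), for each $k$, to the vectors $v(LZ_j-k)\in L^2$.

Let $J_t$ be the set of indices of the $B$ largest $w^t_i$, or all of $[d]$ if $B\ge d$. Then $\sum_{i\notin J_t}(w^t_i)^2\le\Lambda^2/B$. Restriction to a product set does not increase the norm of an array. So Lemma \ref{lm:orth} applies to the difference between \eqref{rough} and its restriction to $J_1\times\dots\times J_r$. We have thus kept at most $C(RB)^m$ terms \eqref{term}, with a total error of at most
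\[
CR^{-s/2}+CR^m\big(\Lambda B^{-1/2}+e^{-\lambda L^2/16}\big).
\]
It remains to choose $R=\lceil C\delta^{-2/s}\rceil$, then $C_0$, and then $B=\lceil\Lambda^2\delta^{-C}\rceil$.
\end{proof}

\section{$L^2$-risk error of the Jacobi regression estimator}

Let $(\Psi_j)$ be the basis of $\mathcal P_{N,m,d}$ made of products of Jacobi polynomials, orthonormal for the product Beta law. It has at most $(1+dN)^m$ elements, and $\|\Psi_j\|_\infty\le CN^{m(\alpha+1/2)}$, see \cite{JK}. For $g=\sum c_j\Psi_j$, we put $\|g\|_{\mathcal A}=\sum|c_j|\,\|\Psi_j\|_\infty$.

\begin{proposition}\label{pr:approx}
Let $f\in\mathcal F_{m,d}$ and $0<\delta\le\frac12$. Under \eqref{design}, there are $N\le\delta^{-C/\lambda}$ and $g\in\mathcal P_{N,m,d}$ with $\|g\|_{\mathcal A}\le N$ and $\|f-g\|_2\le2\delta$.
\end{proposition}

\begin{proof}
Put $P=\lambda^{-1}\log(1/\delta)$. By Proposition \ref{pr:reduce}, it suffices to approximate one term \eqref{term} within $e^{-CP}$. By \eqref{series}, the part $|\bj|>k_0$ of \eqref{wick} has norm at most $C2^{-k_0}e^{4m^2L^2}$. We drop it, with $k_0=\lceil CP\rceil$. To each remaining tensor we apply Lemma \ref{lm:GL}(b), with $b^t_i=a_i^{\otimes j_t}$ and accuracy $e^{-CP}$. By \eqref{series} again, the term \eqref{term} is then approximated by a linear combination of functions
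\[
\Theta=\phi(Z_{\bi})\,W\big(a_{i'_1}^{\otimes j_1}\otimes\dots\otimes a_{i'_q}^{\otimes j_q}\big)/\sqrt{k!},\qquad k=|\bj|\le k_0,\quad q\le m-r,
\]
whose coefficients have absolute sum at most $e^{CP}$.

By the definition of $W$, the second factor is a polynomial in $z=(Z_{i'_1},\dots,Z_{i'_q})$. It is bounded by $(|z|_\infty+\sqrt k)^k/\sqrt{k!}\le e^{k/2+\sqrt k|z|_\infty}$, and its gradient is bounded by $k$ times this quantity. So $\Theta$ depends on at most $m$ variables, and Lemma \ref{lm:poly} applies with a large multiple of $P$. The resulting polynomial has at most $e^{CP}$ Jacobi coefficients, each bounded by $e^{CP}$. Hence its norm $\|\cdot\|_{\mathcal A}$ is at most $e^{CP}$.
\end{proof}

We now add one convex constraint to the estimator of \cite{JK}. Let $N=\lceil(n/\log(2d))^{1/12}\rceil$, and let $\widehat f_N$ be a least squares estimator over $\{g\in\mathcal P_{N,m,d}:\|g\|_{\mathcal A}\le N\}$. It does not depend on $\Sigma$, $\lambda$ or $s$.

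\begin{theorem}\label{th:jacobi}
For all $n,d\ge1$, every design \eqref{design} and every $f\in\mathcal F_{m,d}$,
\[
\E\|\widehat f_N-f\|_2^2\le C\Big(\frac{\log(2d)}n\Big)^{c\lambda}.
\]
\end{theorem}

\begin{proof}
We may assume that $n\ge\log(2d)$, since otherwise $|\widehat f_N-f|\le2$. Our class is the convex hull of at most $2(1+dN)^m$ functions bounded by $N$. The stochastic term in Lemma \ref{lm:ls} is therefore at most
\[
CN^2\sqrt{\log(2dN)/n}\le CN^3\sqrt{\log(2d)/n}\le C(\log(2d)/n)^{1/4}.
\]
The approximation term is at most $4\delta^2$, with $\delta=N^{-\lambda/C}$. This follows from Proposition \ref{pr:approx} if $\delta\le\frac12$, and from the choice $g=0$ otherwise.
\end{proof}

\begin{remark}
Fano's inequality \cite{Tsybakov}, applied to multiples of the coordinates $x_j$ with $\Sigma=\Id$, gives $\mathcal R_m(n,d,\lambda)\ge c\min(1,\log(2d)/n)$. So, for fixed $\lambda$, the minimax risk tends to $0$ if and only if $\log(2d)=o(n)$.
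\end{remark}

\section{Spectrum of a band-limited Markov kernel}

The exponent $c\lambda$ comes from the factor $e^{CL^2}$ in \eqref{series}. In this section, we show that quadratic forms in exponentials of frequency $L$ have effective dimension only $e^{CL\sqrt p}$ at accuracy $e^{-p}$. All constants here are absolute.

Let $(\pi_j)$ be a finite probability vector, and let the $\omega_j\in\R^d$ satisfy $|\omega_j|\le L$. We consider
\[
\psi(x)=\big(\sqrt{\pi_j}\,e^{\ii\langle\omega_j,x\rangle}\big)_j,\qquad F_U(x)=\psi(x)^*U\psi(x),\qquad\|U\|_{op}\le1 .
\]
After merging equal frequencies and deleting zero weights, the matrix $\Gamma=\int\psi\psi^*d\gamma$ is invertible, with trace one. Define
\[
\Phi(x,y)=\psi(x)^*\Gamma^{-1/2}\psi(y),\qquad\K(x,y)=|\Phi(x,y)|^2 .
\]
Then $\K$ is a symmetric Markov kernel with respect to $\gamma$. In quantum information it is the kernel of the ``pretty good measurement'' \cite{HW}. We use the same letter for the associated operator on $L^2(\gamma)$.

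\begin{lemma}\label{lm:trace}
We have $\tr\K^2\le e^{16L^2}$.
\end{lemma}

\begin{proof}
Let $\Phi_{k,l}$ be the component of $\Phi$ of chaos degree $k$ in $x$ and $l$ in $y$. The coordinates of $\Gamma^{-1/2}\psi$ are orthonormal in $L^2(\gamma)$. Hence
\[
\sum_{k,l}9^k\|\Phi_{k,l}\|_2^2=\sum_j\pi_je^{-|\omega_j|^2}\sum_k\frac{9^k|\omega_j|^{2k}}{k!}\le e^{8L^2}.
\]
By symmetry, the same holds with $9^l$ in place of $9^k$. Since $3^{k+l}\le(9^k+9^l)/2$, Nelson's inequality gives $\tr\K^2=\|\Phi\|_4^4\le e^{16L^2}$.
\end{proof}

Fix an integer $p$ with $2\le p\le L^2$, and consider the convex set
\[
\Omega=\Big\{x:\ \sum_j\pi_j\exp\big(\langle\omega_j,x\rangle^2/(4L^2)\big)\le2e^{2p}\Big\}.
\]
Markov's inequality gives $\gamma(\Omega^c)\le e^{-2p}$. Since $t^k\le k^ke^t$ for $t\ge0$, we have for $x\in\Omega$ and integers $k\ge p$,
\begin{equation}\label{moment}
\Big(\sum_j\pi_j\langle\omega_j,x\rangle^{2k}\Big)^{1/(2k)}\le8L\sqrt k .
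\end{equation}
The next lemma says that $\K$ spreads out small sets. It combines a Remez type inequality on segments with log-concavity, in the spirit of \cite{NSV}. We put $C_1=3000$.

\begin{lemma}\label{lm:small}
Let $k$ be an integer with $p\le k\le4L^2$. If $\gamma(S)\le\exp(-18C_1L\sqrt k)$, then
\[
\int_\Omega(\K1_S)^2d\gamma\le2e^{-4k}\gamma(S).
\]
\end{lemma}

\begin{proof}
The function $F=\K1_S$ has integral $\gamma(S)$. It equals $|M^{1/2}\psi|^2$, where $M=\int_S\Gamma^{-1/2}\psi\psi^*\Gamma^{-1/2}d\gamma$ satisfies $0\preceq M\preceq\Id$. In particular $0\le F\le1$. So it suffices to show that $A=\{x\in\Omega:F(x)\ge e^{-4k}\}$ has measure at most $e^{-4k}\gamma(S)$. We may assume that $\gamma(A)>0$.

Let $h=(C_1L\sqrt k)^{-1}$, so that $2kh\le1$. Take $x\in A$ and $y\in\Omega$, and put $x_t=(1-t)x+ty$. Let $\Xi$ be the diagonal unitary matrix with entries $e^{\ii h\langle\omega_j,y-x\rangle}$, so that $\psi(x_{lh})=\Xi^l\psi(x)$. We apply to $\psi(x)$ the identity
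\[
\Id=\sum_{l=0}^{2k}\binom{2k}l\,\Xi^l(\Id-\Xi)^{2k-l}.
\]
The terms with $l\ge k$ form a combination of $\Xi^k,\dots,\Xi^{2k}$ whose coefficients have absolute sum at most $9^k$. By \eqref{moment}, the other terms give a vector of norm at most
\[
9^k|(\Id-\Xi)^k\psi(x)|\le(144/C_1)^k\le\tfrac12e^{-2k}.
\]
After multiplication by $M^{1/2}$, we obtain
\[
e^{-2k}\le\sqrt{F(x)}\le9^k\max_{k\le l\le2k}\sqrt{F(x_{lh})}+\tfrac12e^{-2k}.
\]
Hence $\sum_{l=k}^{2k}F(x_{lh})\ge e^{-10k}$. Integrate this inequality against the optimal coupling of $\gamma(\cdot|A)$ and $\gamma(\cdot|\Omega)$. By \eqref{mccann},
\[
e^{-10k}\le2(k+1)\,\gamma(A)^{-(1-kh)}\gamma(S).
\]
Thus $\gamma(A)\le e^{12k}\gamma(S)\gamma(A)^{kh}$. Inserting Markov's bound $\gamma(A)\le e^{4k}\gamma(S)$ on the right, and using $\gamma(S)\le e^{-18/h}$, we get $\gamma(A)\le e^{14k}\gamma(S)^{1+kh}\le e^{-4k}\gamma(S)$.
\end{proof}

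We pass from small sets to eigenvalues through traces of powers, an idea due to Arora, Barak and Steurer \cite{ABS}.

\begin{theorem}\label{th:rank}
For every integer $2\le p\le L^2$, there is a subspace of $L^2(\gamma)$ of dimension at most $e^{CL\sqrt p}$ that is within $2e^{-p}$ of each $F_U$ with $\|U\|_{op}\le1$.
\end{theorem}

\begin{proof}
Let $\K_\Omega=1_\Omega\K1_\Omega$. Fix $k$ as in Lemma \ref{lm:small}, and put $\eta=2e^{-4k}$ and $B=\exp(18C_1L\sqrt k)$. Suppose that $u\ge0$ vanishes outside a set of measure at most $1/B$, and let $S_t=\{u>t\}$. For $t<t'$, the integral $\int_\Omega\K1_{S_t}\,\K1_{S_{t'}}\,d\gamma$ is bounded both by $\gamma(S_{t'})$ and by $\eta\gamma(S_t)$. We use the first bound when $t<\sqrt\eta\,t'$ and the second one otherwise. Integration in $t$ and $t'$ gives $\|\K_\Omega u\|_2^2\le2\sqrt\eta\,\|u\|_2^2$.

Now let $u\ge0$ be any function with $\int u\,d\gamma\le1$. Splitting it into $u1_{u>B}$ and $u1_{u\le B}$, we get
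\[
\|\K_\Omega u\|_2^2\le4\sqrt\eta\,\|u\|_2^2+2B\le e^{-k}\|u\|_2^2+2B .
\]
Take for $u$ the iterated kernel $\K_\Omega^j(x,\cdot)$ and integrate in $x$. The traces $t_j=\tr\K_\Omega^{2j}$ then satisfy
\begin{equation}\label{rec}
t_{j+1}\le e^{-k}t_j+2e^{18C_1L\sqrt k},\qquad p\le k\le4L^2 .
\end{equation}

Let $k_i=4^ip$ and $C_2=20C_1$, and let $i_0$ be the first index with $k_{i_0}\ge L^2$. Lemma \ref{lm:trace} gives $t_1\le\exp(C_2L\sqrt{k_{i_0}})$. If $i<i_0$ and $t_j\le\exp(C_2L\sqrt{k_{i+1}})$, then $\lceil2C_2L/\sqrt{k_i}\rceil$ applications of \eqref{rec} with $k=k_i$ bring the trace below
\[
1+3e^{18C_1L\sqrt{k_i}}\le e^{C_2L\sqrt{k_i}}.
\]
These numbers of steps sum to at most $CL/\sqrt p$. So $t_j\le e^{C_2L\sqrt p}$ for some $j\le CL/\sqrt p$. The span $E$ of the eigenfunctions of $\K_\Omega$ with eigenvalue at least $e^{-2p}$ therefore has dimension at most $e^{4pj}t_j\le e^{CL\sqrt p}$.

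Finally, consider the operator $\mathcal BY=1_\Omega\,\psi^*\Gamma^{-1/4}Y\Gamma^{-1/4}\psi$, from matrices with the Hilbert--Schmidt norm to $L^2(\gamma)$. A direct computation gives $\mathcal B\mathcal B^*=\K_\Omega$. We have $1_\Omega F_U=\mathcal B(\Gamma^{1/4}U\Gamma^{1/4})$, and $\|\Gamma^{1/4}U\Gamma^{1/4}\|_{HS}\le1$ by H\"older's inequality for Schatten norms. So $1_\Omega F_U$ is within $e^{-p}$ of $E$. Since $|F_U|\le1$, the function $1_{\Omega^c}F_U$ has norm at most $e^{-p}$.
\end{proof}

\section{Quality of the estimation for pairwise interactions}

The subspace in Theorem \ref{th:rank} depends on weights $\pi_j$ that are unknown to the statistician, so we cannot regress on it. We use the theorem only as a bound on ranks. We split $Z$ into independent pieces that are small enough for the chaos expansion to be cheap, and we obtain a tensor train \cite{Oseledets}.

\begin{proposition}\label{pr:train}
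Let $F(z)=\sum_{i,j}T_{ij}e^{\ii(\xi z_i-\xi'z_j)}$, with $T$ real, $\|T\|\le1$ and $|\xi|,|\xi'|\le L$. Let $p$ be an integer with $2\le p\le L^2$, and let $l=\lceil L/\sqrt p\rceil$. Then $F(Z)$ is within $Cle^{-p}$ of a matrix product $A_1(Z)\cdots A_l(Z)$, where $A_1$ is a row and $A_l$ is a column. The sizes of the matrices are at most $e^{CL\sqrt p}$. Their entries are polynomials of degree at most $CL\sqrt p$ and interaction order at most two, in a common set of at most $e^{CL\sqrt p}$ variables.
\end{proposition}

\begin{proof}
Write $Z=Z^1+\dots+Z^l$, with i.i.d.\ $Z^\nu\sim N(0,\Sigma/l)$. We regard $F(Z)$ as an element of $\mathcal H^{\otimes l}$, where $\mathcal H=L^2(N(0,\Sigma/l))$. Factor $T$ as in \eqref{G2}. A translation of $F$ multiplies $U$ on both sides by diagonal unitary matrices and leaves $D$ unchanged.

\emph{The cuts.} Fix $\nu<l$. As functions of $Z^1+\dots+Z^\nu$, all translates of $F$ have the form $8F_{U'}$ of Section 5, for one and the same $\psi$. Its frequencies are $\sqrt{\nu/l}\,\xi a_i$ and $\sqrt{\nu/l}\,\xi'a_i$, with weights $D_i/2$. By Theorem \ref{th:rank}, there is a subspace $E_\nu\subset\mathcal H^{\otimes\nu}$ of dimension at most $e^{CL\sqrt p}$ such that $F(Z)$ is within $16e^{-p}$ of $E_\nu\otimes\mathcal H^{\otimes(l-\nu)}$.

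\emph{The factors.} Put $L'=L/\sqrt l$, so that $L'^2\le L\sqrt p$. Let $B_j$ be the matrix with columns $\sqrt{D_i}\,a_i^{\otimes j}$. Its Hilbert--Schmidt norm is one. Writing $Z^\nu_i=\langle a_i,G\rangle/\sqrt l$, we get from \eqref{chaos}, for every $y\in\R^d$,
\[
F(y+Z^\nu)=\sum_{j,j'\ge0}\frac1{j!\,j'!}\,W\big(B_jU_y^{jj'}B_{j'}^{\top}\big),\qquad\|U_y^{jj'}\|_{op}\le4L'^{\,j+j'} .
\]
By \eqref{series}, the terms with $j+j'>k_0=\lceil CL\sqrt p\rceil$ contribute at most $e^{-p}$.

Let $\kappa=e^{-17L\sqrt p}$ and $j\le k_0$. The matrix $B_jB_j^{\top}$ is an average of the rank one projections onto the $a_i^{\otimes j}$. By Maurey's lemma, it is at Hilbert--Schmidt distance at most $\kappa^2$ from the mean of $\lceil\kappa^{-4}\rceil$ of them. The projection $P_j$ onto the span of the chosen vectors thus satisfies $\|(1-P_j)B_j\|_{op}\le\kappa$. Replacing $B_j,B_{j'}$ by $P_jB_j,P_{j'}B_{j'}$ changes the tensor $B_jU_y^{jj'}B_{j'}^{\top}$ by at most $8\kappa L'^{\,j+j'}$. By \eqref{series}, the total change is at most $Ce^{-p}$.

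Let $J$ be the set of all chosen indices. Let $E\subset\mathcal H$ be the space of polynomials in $z_J$ of degree at most $k_0$ and interaction order at most two. We have shown that every translate $F(y+\cdot)$ is within $Ce^{-p}$ of $E$.

\emph{Conclusion.} Apply to $F(Z)$ the orthogonal projections associated with $E_{l-1},\dots,E_1$, in this order, and then project each factor onto $E$. Each of these contractions moves $F(Z)$ by at most $Ce^{-p}$, so their product moves it by at most $Cle^{-p}$. After the projection associated with $E_\nu$, every operator acts on one side of the cut between $\nu$ and $\nu+1$. So the result lies in $E^{\otimes l}$ and has rank at most $\dim E_\nu$ across this cut. By \cite[Theorem 2.1]{Oseledets}, it equals $\widetilde A_1(Z^1)\cdots\widetilde A_l(Z^l)$, with entries in $E$ and sizes bounded by these ranks.

The vector $(Z^\nu-Z/l)_{\nu\le l}$ is independent of $Z$. By Fubini's theorem, we can fix a value $(\beta^\nu)$ of it without increasing the error. Take $A_\nu(z)=\widetilde A_\nu(z/l+\beta^\nu)$.
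\end{proof}

A \emph{circuit} of size $S$ is a list of at most $S$ functions, each of which is a real constant, an input $x_j$ or $Q^{-1}(x_j)$, or the sum or product of two earlier functions. Its output is the last function. Let $\mathcal G_S$ be the countable set of outputs of circuits of size $S$ with rational constants, truncated to $[-1,1]$. With $S=\lceil(n/\log(2d))^{1/4}\rceil$, let $\widehat F_S$ minimize the empirical quadratic loss over $\mathcal G_S$ up to $1/n$. Again, this estimator does not depend on $\Sigma$, $\lambda$ or $s$.

\begin{theorem}\label{th:pair}
For all $n,d\ge1$, every design \eqref{design} and every $f\in\mathcal F_{2,d}$,
\[
\E\|\widehat F_S-f\|_2^2\le\frac C{\lambda^2}\Big(\frac{\log(2d)}n\Big)^{c\sqrt\lambda}.
\]
\end{theorem}

\begin{proof}
Let $0<\delta\le\lambda/2$. We first show that $f(\pmb X)$ is within $2\delta$ of the output of a circuit of size $\delta^{-C/\sqrt\lambda}$. In Proposition \ref{pr:reduce} we now have $L\le C/\delta$, so there are at most $\delta^{-C}$ terms \eqref{term}. It suffices to approximate each of them within a fixed power of $\delta$.

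Suppose that $\T$ has order one. Then $\sum_j(\|\T_j\|_\infty+\|\T_j'\|_\infty)\le CL$. By Maurey's lemma, the term is approximated by a sum of $\delta^{-C}$ functions of at most two variables, with uniform norms and Lipschitz constants at most $\delta^{-C}$. Lemma \ref{lm:poly}, with $P=C\log(1/\delta)$, gives a circuit of size $\delta^{-C}$. If $\T$ has order zero, that lemma applies directly.

Suppose that $\T$ has order two, so that $r=0$. By \eqref{sampling},
\[
\T[Z]=\sum_{k,k'\in\mathbb Z}\ \sum_{i,j}T^{kk'}_{ij}\,v(LZ_i-k)\,v(LZ_j-k'),\qquad\|T^{kk'}\|\le C .
\]
By \eqref{G2} and \eqref{sampling}, the inner sum has $L^2$-norm at most $CL^4(1+k^2)^{-1}(1+k'^2)^{-1}$. So we may restrict to $|k|,|k'|\le\delta^{-C}$. By Fourier inversion for $v$, what remains is an integral of functions $F$ as in Proposition \ref{pr:train}, with $2L$ in place of $L$, against a complex measure of mass at most $\delta^{-C}$. These functions are bounded by $4$, so Maurey's lemma reduces the integral to $\delta^{-C}$ of them. We apply Proposition \ref{pr:train} to each one, with $p=\lceil C\log(1/\delta)\rceil$ and the frequency bound $L_1=\max(2L,\sqrt p)$. Since
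\[
L_1\sqrt p\le C\lambda^{-1/2}\log(1/\delta),
\]
the real part of the resulting sum is computed by a circuit of size $\delta^{-C/\sqrt\lambda}$. This proves the claim.

Truncation does not increase the error, and by dominated convergence the constants may be taken rational. Hence $\inf_{\mathcal G_S}\|g-f\|_2^2\le4\lambda^{-2}\delta^2$ for $\delta=S^{-\sqrt\lambda/C}$, where we use $g=0$ if $\delta>\lambda/2$.

Apart from the values of the constants, there are at most $(2d+2S^2+1)^S$ circuits. Each of them defines a class of pseudo-dimension $O(S^2)$, because a class with $O(S)$ real parameters that is computed by $O(S)$ arithmetic operations and comparisons has VC dimension $O(S^2)$ \cite{GJ}. Dudley's entropy bound then gives $\Delta_n(\mathcal G_S)\le CS\sqrt{\log(2d)/n}$. We may assume that $n\ge\log(2d)$, and then this is at most $C(\log(2d)/n)^{1/4}$. Lemma \ref{lm:ls} completes the proof.
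\end{proof}

\begin{remark}
For $m=1$, no array of order two occurs. The second paragraph of the proof then gives Proposition \ref{pr:approx} with $N\le\delta^{-C}$, for $\delta\le\lambda/2$. So $\theta_1(\lambda)\ge c$ for all $\lambda>0$, and the loss in the exponent is due to the interactions.
\end{remark}

\section{A lower bound and two examples}

We finally show that the factor $\sqrt\lambda$ cannot be improved. The design is a Gaussian factor model with $\lceil2\log n\rceil$ factors. Pairwise interactions between the covariates imitate interactions between all the factors, at a small loss in amplitude. We use the Fej\'er--Korovkin sine weights, whose products also appear in the tilings of \cite{KORW}.

\begin{theorem}\label{th:lower}
Let $m\ge2$ and $0<\lambda\le1$. For $n\ge n_0(\lambda)$ and $d\ge n^{C\log(2/\lambda)}$, we have
\[
\mathcal R_m(n,d,\lambda)\ge n^{-C\sqrt\lambda}.
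\]
This also holds if $\Sigma$ is known and all partial derivatives of $f$ up to a fixed order $\nu\ge1$ are bounded by one. The constants then depend on $\nu$.
\end{theorem}

\begin{proof}
Constant functions give the lower bound $c/n$. So we may assume that $\lambda$ is below a small absolute constant. Put $r=\lceil2\log n\rceil$ and $K=\lceil\lambda^{-1/4}\rceil$.

\emph{A family of functions of the factors.} For signs $\eta=(\eta_u)_{u\subset[r]}$, let
\[
g_\eta(\theta)=\sum_u\eta_u\chi_u(\theta),\qquad\chi_u(\theta)=\prod_{l\in u}\sin\theta_l\prod_{l\notin u}\cos\theta_l .
\]
We have $\sum_u\chi_u^2=1$. Each partial derivative of $g_\eta$ is a translate of $g_\eta$. So $\|g_\eta\|_\infty$ is at most twice the maximum of $|g_\eta|$ on a regular grid with $(8r)^r$ points. By Hoeffding's inequality, for large $r$ at least half of all $\eta$ satisfy $\|g_\eta\|_\infty\le r$.

Let $G$ be standard Gaussian in $\R^r$. The $\chi_u(G)$ are orthogonal. Their squared norms sum to one and are at most $((1+e^{-2})/2)^r\le n^{-1.1}$. By Hoeffding's inequality, for fixed $\eta$ the proportion of $\eta'$ with $\|g_\eta(G)-g_{\eta'}(G)\|_2\le1$ is at most $\exp(-n^{1.1}/8)$. We can therefore choose a set $\mathcal E$ of at least $\frac12\exp(n^{1.1}/8)$ sign vectors for which the $g_\eta(G)$ are $1$-separated and bounded by $r$.

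\emph{The design and the regression functions.} For $\bk\in[K]^r$ and $e\in[R]$, with $R$ to be chosen, let
\[
Z_{\bk,e}=\sqrt{1-\lambda}\,\langle\bk,G\rangle/|\bk|+\sqrt\lambda\,\zeta_{\bk,e},
\]
with independent standard Gaussian $\zeta_{\bk,e}$. Any remaining covariates are taken independent. Then \eqref{design} holds. Put $t_{\bk}=|\bk|/\sqrt{1-\lambda}$ and $\beta=e^{-\lambda K^2r}$, and define
\[
y_{\bk}=\frac{\beta e^{\lambda t_{\bk}^2/2}}R\sum_{e=1}^Re^{\ii t_{\bk}Z_{\bk,e}} .
\]
We have $|y_{\bk}|\le1$. Given $G$, the $y_{\bk}$ are independent, with means $\beta e^{\ii\langle\bk,G\rangle}$.

Let $b_k=\sqrt{2/(K+1)}\,\sin(\pi k/(K+1))$ for $k\in[K]$, and let $b_{\bk}=\prod_lb_{k_l}$. Then $\sum b_k^2=1$ and $\sum_{k<K}b_kb_{k+1}=\varrho:=\cos(\pi/(K+1))$. For $\eta\in\mathcal E$, set
\[
f^0_\eta=\frac1r\int_{[0,2\pi]^r}g_\eta(\theta)\Big|\sum_{\bk}b_{\bk}y_{\bk}e^{-\ii\langle\bk,\theta\rangle}\Big|^2\frac{d\theta}{(2\pi)^r}=\frac1r\sum_{\bk,\bk'}b_{\bk}b_{\bk'}\,\hat g_\eta(\bk-\bk')\,y_{\bk}\overline{y_{\bk'}} .
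\]
This is a Hermitian form of operator norm at most one in the vector $(b_{\bk}y_{\bk})$. So it is real, bounded by one, and of interaction order two. Since $\hat g_\eta$ is supported in $\{-1,1\}^r$,
\[
\E[f^0_\eta\,|\,G]=\kappa\,g_\eta(G),\qquad\kappa=\frac{\beta^2\varrho^r}r\ge\frac1r\exp\big(-Cr(\lambda K^2+K^{-2})\big)\ge\frac1re^{-C\sqrt\lambda\,r}.
\]

\emph{Smoothness.} Multiply each exponential in $y_{\bk}$ by $\varphi(Z_{\bk,e}/\sqrt r)$, where $\varphi$ is smooth with compact support, $0\le\varphi\le1$, and $\varphi=1$ on $[-2,2]$. Call $f_\eta$ the resulting function of $\pmb X$. It is still bounded by one, and
\[
\|f_\eta-f^0_\eta\|_2\le2\,\mathbb P(|Z_1|>2\sqrt r)^{1/2}\le2e^{-r}.
\]
The new $y_{\bk}$ are smooth functions on $I^d$. Where $|z|\le C\sqrt r$, the derivatives of $Q^{-1}$ up to order $\nu$ are at most $e^{Cr}$. So, for large $n$, the partial derivatives of $y_{\bk}$ of orders $1$ to $\nu$ are at most $e^{Cr}/R$. With $R=\lceil e^{C'r}\rceil$, Leibniz's rule bounds those of $f_\eta$ by $\frac12$. Hence $f_\eta\in\mathcal F_{2,d}$, and we have used $K^rR\le n^{C\log(2/\lambda)}$ covariates.

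\emph{Conclusion.} Conditional expectation is a contraction. So, for distinct $\eta,\eta'\in\mathcal E$ and large $n$,
\[
\|f_\eta-f_{\eta'}\|_2\ge\kappa-4e^{-r}\ge\kappa/2 .
\]
The Kullback--Leibler divergence between the two laws of the sample is at most $2n/\sigma^2=o(\log|\mathcal E|)$. By Fano's inequality \cite{Tsybakov}, $\mathcal R_m(n,d,\lambda)\ge c\kappa^2\ge n^{-C\sqrt\lambda}$.
\end{proof}

Since $d$ can be taken polynomial in $n$, Theorem \ref{th:lower} gives $\theta_m(\lambda)\le C\sqrt\lambda$. This completes the proof of \eqref{main}. We end with two examples, which show that neither part of hypothesis \eqref{design} can simply be dropped.\medskip

\noindent{\bf Example 1:} Let $\lambda=0$ and $X_1=\dots=X_d$. The functions $\frac1d\sum_jg(x_j)$ of $\mathcal F_{1,d}$ then realize every $g(X_1)$ with $|g|\le1$ and H\"older constant $d$. When $d\ge Cn^s$, this includes all signed sums of a large multiple of $n$ bumps of height one. So the minimax risk is bounded below by a constant.\medskip

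\noindent{\bf Example 2:} Without the Gaussian copula, even pairwise independence is not enough. Let $d=2^r-1$, let $\chi_1,\dots,\chi_d$ be the non-trivial characters of $\mathbb F_2^r$, and let $U$ be uniform on $\mathbb F_2^r$. Put $X_j=\chi_j(U)|X'_j|$, where the $X_j'$ are independent Beta variables, independent of $U$. The $X_j$ are pairwise independent Beta variables. For signs $\eta_u$ with $\sum_u\eta_u=0$, let
\[
f_\eta(x)=\frac1{8d^2}\sum_{u\in\mathbb F_2^r}\eta_u\Big(\sum_j\chi_j(u)x_j\Big)^2 .
\]
This quadratic form has operator norm at most $1/(4d)$, so $f_\eta\in\mathcal F_{2,d}$. Moreover $\E[f_\eta\,|\,U]=c(1-d^{-2})\eta_U$. There are thus $e^{cd}$ such functions at mutual distance at least $c$. By Fano's inequality, the minimax risk is bounded below as long as $n\le cd$.

\end{document}
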